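# On the Least Cost of Slowing Down a Bistable Front with a Small Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sharp interface limit of a harvesting problem for the equation $u_t=\Delta u+u(1-u)(u-a)-\alpha u$, in any space dimension. Bressan, Chiri and Salehi showed how to produce a given motion of the contaminated set at a cost computed from optimal traveling profiles. We prove a converse. For every $\delta>0$, if the threshold $a$ is small enough, no control does better along the part of the boundary that advances with speed at least $\delta$. Along the remaining part, at most a fraction $\delta$ of the effort can be saved. For such $a$, this identifies the limit cost of regular motions that advance everywhere with speed at least $\delta$. Some restriction on the speed is necessary: for all small $a$, a ball can be kept at rest with less total effort than the best stationary profile requires.

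## 1. Introduction

The containment of an invasive population is often modeled by adding a harvesting term to a reaction-diffusion equation. On large scales of space and time, this leads to
$$u_t=\frac1\varepsilon f(u)+\varepsilon\Delta u-\alpha u,\qquad t\in[0,T],\quad x\in\mathbb R^d. \tag{1.1}$$
We call $(u,\alpha)$ an *admissible pair* if the control $\alpha\ge0$ lies in $\mathbf L^1\cap\mathbf L^\infty$ and $u\in\mathcal C([0,T];\mathbf L^1)$ is a solution with values in $[0,1]$. No bound uniform in $\varepsilon$ is imposed on $\alpha$. The cost of such a pair is
$$\mathcal J(u,\alpha)\doteq\int_0^T\phi\Big(\int\alpha\,dx\Big)dt+\kappa_1\int_0^T\!\!\int u\,dx\,dt+\kappa_2\int u(T,x)\,dx. \tag{1.2}$$
Our assumptions are:

**(A1)** *$f(u)=u(1-u)(u-a)$, with $0<a<1/2$.*

**(A2)** *$\kappa_1,\kappa_2\ge0$. The function $\phi:\mathbb R_+\to\mathbb R_+$ is convex and not identically zero, and $\phi(0)=0$.*

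Without control, a front travels with speed $c^*=-(1-2a)/\sqrt2$. Negative speeds correspond to an advancing population. For $c\ge c^*$, the *effort* needed to sustain the speed $c$ is
$$E(c)\doteq\inf\Big\{\int_{\mathbb R}\frac{d\mathfrak m}{U}\ ;\ \ U''+cU'+f(U)=\mathfrak m,\quad U(-\infty)=0,\quad U(+\infty)=1\Big\}, \tag{1.3}$$
where $U$ is nondecreasing and $\mathfrak m$ is a finite positive measure. We set $E(c)=0$ for $c<c^*$. To a moving set $\Omega(t)$ with inward normal speed $\beta$, Bressan, Chiri and Salehi [5] assign the cost
$$J(\Omega)\doteq\int_0^T\phi\Big(\int_{\partial\Omega(t)}E(\beta)\,d\mathcal H^{d-1}\Big)dt+\kappa_1\int_0^T|\Omega(t)|\,dt+\kappa_2|\Omega(T)|. \tag{1.4}$$

Their main result [5, Theorem 7.1] concerns $\mathcal C^1$ motions in the plane with $\beta\ge c^*$. It provides solutions $u^\varepsilon\to\mathbf 1_{\Omega}$ whose costs converge to $J(\Omega)$. It does not exclude cheaper controls, which might oscillate in time, vary along the front, or cut holes behind it. The following problem is left open in [5]. It is the time-integrated form of Question 1 in [4].

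**(Q)** *Does the convergence $u^\varepsilon\to\mathbf 1_\Omega$ force the controls $\alpha^\varepsilon$ to spend, in the limit, at least $E(\beta)$ per unit time and unit area of the boundary?*

A lower bound of this kind appears in [5, Proposition 6.1], for a monostable source and additive controls that are stationary in a moving frame. In the bistable case, Bianchini and Trifone [2, 3] characterized the optimal profiles and proved that $E$ is Lipschitz continuous. They also showed that $E$ need not be convex, even for a cubic source. Hence (Q) cannot have a positive answer for all sources and speeds. We know of no earlier positive answer for a bistable source.

Given $0<\delta<1/2$, we prove the following for $a\le a_0(\delta,d)$.

- Along the part of the boundary where $\beta\le-\delta$, the answer to (Q) is positive. Elsewhere the effort is at least $(1-\delta)E(\beta)$. No regularity of the limit set is assumed (Theorem 6.1).
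- For every $\mathcal C^1$ motion with $c^*\le\beta\le-\delta$, the least possible limit of the costs (1.2) is exactly $J(\Omega)$ (Theorem 6.2).
- At the speed $\beta=0$, the answer to (Q) is negative (Proposition 6.1).

The difficulty comes from the region where $f<0$. Let $U'=P(U)$ describe the optimal profile, and let $h$ be its adjoint variable. One can multiply the equation by $h(u)$ and complete a square, as in the theory of phase transitions [10]. This bounds the excess cost from below by the integral of
$$h(u)f(u)\,\big|\nabla u/P(u)-e_1\big|^2,$$
which is negative where $u<a$. We therefore replace $h(u)$ by a product $\eta\,q(u)$, where $q$ is decreasing and $\eta$ depends nonlocally on the solution. The two multipliers agree on the optimal profile. The square now has a positive coefficient, and the errors created by $\eta$ can be absorbed.

Section 2 collects estimates on traveling profiles. The multiplier is constructed in Section 3, and yields the exact lower bound in Section 4. Section 5 gives an approximate bound valid at all speeds. The main theorems are stated and proved in Section 6.

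For the minimization of functionals like (1.4) with a convex effort, see [6]. Controlled profiles for systems are studied in [7].

## 2. Controlled traveling profiles

Writing $U'=P(U)>0$, the constraint and the cost in (1.3) become
$$\varrho\doteq P'+c+\frac fP\ \ge\ 0,\qquad\qquad \int_0^1\frac{\varrho(u)}u\,du. \tag{2.1}$$
Upward jumps of $P$ are allowed. Let $P^\flat$ and $P^\sharp$ be the solutions of $\varrho=0$ given by the unstable manifold of $(0,0)$ and the stable manifold of $(1,0)$. For $c=c^*$ both equal $P_0(u)\doteq u(1-u)/\sqrt2$. For $c\ge c^*$, the usual phase plane comparison [8] gives $P^\flat\le P_0\le P^\sharp$.

As in [5], the control will act along the curve $P^*(u)\doteq\sqrt{uf(u)}$. Setting $F\doteq f/u$, along this curve we have $\varrho=S+c$, where
$$S\doteq\frac{N}{2\sqrt F},\qquad N\doteq4F+uF'. \tag{2.2}$$
Let $\lambda$ be the positive root of $\lambda^2+c\lambda=a$, and put $\mu\doteq a/\lambda=\lambda+c$.

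**Lemma 2.1.** *Fix $0<\delta<1/2$ and set $u_0\doteq\delta^2/4$. There is a constant $C_1$ such that, for all small $a$ and all $c\in[c^*,-\delta]$, there exist a locally Lipschitz function $P$ and a positive $\mathcal C^1$ function $h$ on $]0,1[$ with the following properties.*

*(i) $u(1-u)/C_1\le P\le\min\{u,1-u\}$. Moreover $0\le\varrho\le C_1$, and $\varrho=0$ on $]0,u_0]$.*

*(ii) $h'=-hf/P^2$ and $uh\le1$, with equality where $\varrho>0$. For $u\ge a$ one has $(1-u)^{C_1}/C_1\le h\le C_1$.*

*(iii) On $]0,u_0]$ one has $0\le\lambda u-P\le C_1u^2$ and $1/C_1\le(\mu+f/P)/P\le C_1$.*

**Proof. 1.** The ratio $p=P^\flat/u$ satisfies $p\le1$ and
$$up'=|c|-p-F/p,\qquad p(0)=\lambda\ge|c|.$$
Since $F<u$, the right hand side is positive when $p=|c|/2$ and $u\le u_0$. Hence $p>\delta/2$ and $p^2>F$ on $]0,u_0]$.

On this interval $u/2\le F+a\le2u$, and $y\doteq\lambda u-P^\flat$ solves
$$y'=\mu+\frac f{P^\flat}=\frac{F+a}p-\frac{\mu y}{P^\flat},\qquad y(0)=0.$$
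Thus $y\ge0$, which gives $y'\le4u/\delta$ and $y\le2u^2/\delta$. Since $\mu\le a/\delta$, for small $a$ we also get $y'\ge u/2-4\mu u/\delta^2\ge u/4$. This proves (iii) for $P^\flat$.

**2.** The curves $P_0$ and $P^*$ cross at $\bar u=(1+2a)/3$. Hence $P^\flat$ first meets $P^*$ at a point $u^-\in\,]u_0,\bar u]$, and $P^\sharp$ last meets $P^*$ at a point $u^+\in[\bar u,1[$. Define $P$ as $P^\flat$ before $u^-$, as $P^*$ on $[u^-,u^+]$, and as $P^\sharp$ after $u^+$.

The direction of these crossings gives $S(u^\pm)+c\ge0$. The derivative $S'$ has the sign of the cubic $2N'F-NF'$. When $a=0$ this equals $u(12u^2-18u+5)$, with simple roots $0$ and $(9\pm\sqrt{21})/12$. So for small $a$ the function $S$ first increases and then decreases on $[u_0,1[$, and it is uniformly bounded above there. Therefore $0\le\varrho\le C_1$.

**3.** The inequalities
$$\delta u/2\le P\le P_0\ \text{ on } ]0,u_0],\qquad P^*\le P\le u\ \text{ on }[u_0,u^+],\qquad P_0\le P\le P^*\ \text{ on }[u^+,1[$$
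yield $u(1-u)/C_1\le P\le u$. Integrating $PP'\ge-f\ge-(1-u)$ over $[u,1]$ gives $P\le1-u$.

**4.** Solve $h'=-hf/P^2$ with $h(\bar u)=1/\bar u$. The derivative $(uh)'=h(1-uf/P^2)$ is positive before $u^-$, zero on $[u^-,u^+]$, and negative after $u^+$. Hence $uh\le 1$, with equality on $[u^-,u^+]$. The remaining bounds follow from $0\le-h'/h\le C/(1-u)$ on $[a,1[$. ∎

For this profile we set
$$\Gamma(u)\doteq\int_0^u\frac{\varrho(s)}s\,ds,\qquad\text{so that}\qquad E(c)\le\Gamma(1). \tag{2.3}$$

To treat the other speeds we use the limit source $f_0(u)=u^2(1-u)$. Let $u_\circ\in\,]3/5,2/3[$ be the root of $9u^3=u^2+u+1$. Then $uf_0-2\int_u^1f_0$ is negative on $]0,u_\circ[$ and positive on $]u_\circ,1[$. Define
$$Q\doteq\min\Big\{\sqrt{uf_0},\ \Big(2\int_u^1f_0\Big)^{1/2}\Big\},\qquad h_0\doteq\begin{cases}1/u&\text{if }u\le u_\circ,\\ Q(u)/(u_\circ Q(u_\circ))&\text{if }u\ge u_\circ.\end{cases}$$
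One checks that $h_0'=-h_0f_0/Q^2$ and $uh_0\le1$. The function $\varrho_0\doteq Q'+f_0/Q$ is positive before $u_\circ$ and zero afterwards. An integration by parts gives
$$E_0\doteq\int_0^1\frac{\varrho_0}u\,du=\int_0^1h_0\varrho_0\,du=\int_0^1\frac{2h_0f_0}Q\,du\ \in\ ]0,\infty[\,. \tag{2.4}$$

**Lemma 2.2.** *For every $c$ one has $E(c)\le E_0+\sqrt a+c_+\ln(1/a)$.*

**Proof.** Let $c\ge c^*$ and $0<b<a$, so that $P^\flat>0$ on $]0,b]$. Solve
$$P'=-c-f/P+\varrho_0+c_+,\qquad P(b)=\max\{P^\flat(b),Q(b)\}.$$
Since $f\le f_0$, comparison gives $P\ge Q>0$ on $[b,1[$. The path equal to $P^\flat$ before $b$ and to $\min\{P,P^\sharp\}$ after $b$ is admissible. Its jump costs at most $Q(b)/b\le\sqrt b$, and the rest costs at most $E_0+c_+\ln(1/b)$. Now let $b\uparrow a$. ∎

## 3. A nonlocal multiplier

In Sections 3 and 4 we fix $\delta$ and a speed $c\in[c^*,-\delta]$. Constants $C$ depend only on $\delta$ and $d$. A subscript, as in $C_R$, marks an additional dependence. No constant depends on $a$ or $c$. We shall first choose a large radius $R$, and then take $a$ small depending on $R$. In particular, $100\mu R\le1$.

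Take $\varepsilon=1$ and pass to a moving frame:
$$u_t=\Delta u+c\,\partial_1u+f(u)-\alpha u\qquad\text{on }[0,\tau]\times\mathbb R^d. \tag{3.1}$$
We consider *regular solutions*, meaning strong solutions with $0<u<1$ for which $\nabla u$ and $\alpha\ge0$ are bounded. We write $\nabla$ for the spatial gradient, $D$ for the space-time gradient, and $\nabla'\doteq(\partial_t,\partial_2,\dots,\partial_d)$.

Set $\mathbf p\doteq\nabla u-P(u)e_1$. By (2.1), equation (3.1) reads
$$u_t=\nabla\cdot\mathbf p-(f/P)\,\mathbf p_1+\varrho\,\partial_1u-\alpha u.$$
Hence every $\Psi\in\mathcal C^2(]0,1[)$ satisfies
$$\partial_t\Psi(u)=\nabla\cdot(\Psi'\mathbf p)-\Big(\Psi''P+\frac{\Psi'f}P\Big)\mathbf p_1-\Psi''|\mathbf p|^2+\Psi'\varrho\,\partial_1u-\Psi'u\alpha. \tag{3.2}$$

Fix smooth, radially nonincreasing probability densities $K$ on $\mathbb R^d$ and $k$ on $\mathbb R^{1+d}$, supported in the unit balls. Let $K_\ell$ and $k_R$ be their rescalings to radii $\ell$ and $R$. We shall use the following form of the weighted Poincaré inequality.

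**Lemma 3.1.** *Let $w$ be Lipschitz on $\mathbb R^d$, let $s_1<s_2$, and set $I\doteq\{s_1\le w\le s_2\}$. Then, with a constant depending only on $K$,*
$$(K_\ell*\mathbf 1_{w\ge s_1})\,(K_\ell*\mathbf 1_{w\le s_2})\le C\,K_\ell*\Big[\Big(1+\frac{\ell|\nabla w|}{s_2-s_1}\Big)\mathbf 1_I\Big]. \tag{3.3}$$

**Proof.** We may take $\ell=1$ and work at the origin. Let $\hat w$ be $w$ truncated to $[s_1,s_2]$. The left hand side is at most
$$\int_IK+\frac1{s_2-s_1}\iint K(y)K(y')\,|\hat w(y)-\hat w(y')|\,dy\,dy'.$$
Bound the difference by integrating $|\nabla\hat w|$ along the segment from $y$ to $y'$. At every point $y''$ of this segment, $K(y)K(y')\le K(0)K(y'')\mathbf 1_{|y-y'|\le2}$. Changing variables to $(y'',\,y'-y)$ gives (3.3). ∎

### 3.1 Construction of the multiplier

Put $C_0\doteq2C_1e^{C_1}$ and $u_1\doteq\min\{u_0,1/(2C_0)\}$. Fix an increasing concave function $W\in\mathcal C^2([0,1])$ with
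$$W(0)=0,\qquad W=1\text{ on }[u_1,1],\qquad W''<0\text{ on }[0,u_1[,\qquad uW'\le\frac1{64C_0}.$$
For instance, take $W'$ proportional to $(u_1-u)_+^2/(u+b)$ with $b$ small. Let
$$g(s)\doteq\min\{1,(8s-1)_+\},\qquad \mathfrak s\doteq\sin^2(\pi g/2).$$
Both functions rise from $0$ to $1$ on $[1/8,1/4]$, and $|\mathfrak s'|^2\le C\,\mathfrak s(1-\mathfrak s)$.

All functions on $[0,\tau]\times\mathbb R^d$ are extended to be even and $2\tau$-periodic in $t$. Equations are only used for $0<t<\tau$. Writing $\mathcal A\omega(t,x)\doteq\int_0^\infty\mu e^{-\mu r}\omega(t,x+re_1)\,dr$, we define
$$m\doteq K_\ell*W(u),\qquad\chi\doteq g(m),\qquad n\doteq k_R*\chi,\qquad\omega\doteq\mathfrak s(n),\qquad\eta\doteq\mathcal A\omega. \tag{3.4}$$
These functions take values in $[0,1]$, and
$$\partial_1\eta=\mu(\eta-\omega),\qquad|Dn|+|D\eta|\le C/R. \tag{3.5}$$

The function $\chi$ marks the places where the population is abundant on average. The next lemma says that, in the original frame, only the control can make it decrease. Following the growth of a weighted average is an idea that goes back to Kaplan [9].

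**Lemma 3.2.** *One can fix $\ell\ge1$, depending only on $\delta$ and $d$, such that for small $a$*
$$\chi_t=\mathcal P-\mathcal C+c\,\partial_1\chi,\qquad\mathcal P\ge\ell^{-2}\mathbf 1_{\mathcal T},\qquad0\le\mathcal C\le\frac1{8C_0}K_\ell*(\alpha\mathbf 1_{u<u_1}), \tag{3.6}$$
*where $\mathcal T\doteq\{1/8<m<1/4\}$.*

**Proof.** The identity holds with
$$\mathcal P\doteq8\,\mathbf 1_{\mathcal T}\big[\Delta m+K_\ell*(W'f-W''|\nabla u|^2)\big],\qquad\mathcal C\doteq8\,\mathbf 1_{\mathcal T}\,K_\ell*(uW'\alpha).$$
Let $w=W(u)$ and $I=\{1/16\le w\le1/2\}$. On $\mathcal T$, the two factors on the left of (3.3) are at least $1/16$ and $1/2$. Hence
$$K_\ell*\big[(1+|\nabla w|)\mathbf 1_I\big]\ge\frac1{C\ell}\qquad\text{on }\mathcal T. \tag{3.7}$$
For small $a$, the function $W'f-W''|\nabla u|^2$ is at least $(1+|\nabla w|)/C$ on $I$, and at least $-Ca$ everywhere. Since $|\Delta m|\le C\ell^{-2}$, it suffices to take $\ell$ large and then $a$ small. ∎

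Let $U$ solve $U'=P(U)$ with $U(0)=u_1$. Define the phase $z=z(t,x)$ by $u=U(z)$. Applying (3.4) to the profile $U(x_1)$ gives nondecreasing functions $\bar m,\bar\chi,\bar n,\bar\omega,\bar\eta$ of one variable.

By Lemma 2.1(i) there is $L_0\ge\ell$, depending only on $\delta$ and $d$, such that $\bar m(-L_0)\le1/16$ and $\bar m(L_0)=1$. Thus $\bar\chi'$ is a probability density supported in $[-L_0,L_0]$. For large $R$ it follows that
$$\bar n(-2R)=0,\quad\bar n(-L_0)\ge\tfrac13,\quad\bar n(2R)=1,\qquad\bar n'\ge\frac1{CR}\ \text{ where }\tfrac1{16}\le\bar n\le\tfrac12. \tag{3.8}$$
We call $\zeta$ the inverse of $\bar n$ on $[1/16,1/2]$. Notice that $\bar\omega=\bar\eta=1$ on $[-L_0,\infty[$, and that $\bar\eta\ge1/2$ on $[-2R,\infty[$.

Now define
$$q(u)\doteq\frac{h(u)}{\bar\eta(z)},\qquad\nu\doteq\frac{\bar\eta'(z)}{\bar\eta(z)}=\mu\Big(1-\frac{\bar\omega(z)}{\bar\eta(z)}\Big)\ge0,\qquad\gamma\doteq-\frac{q'}{q^2}=\frac{\nu+f/P}{qP}.$$
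We take $a$ so small that $U(-2R)\ge2a$. Then
$$q\le C_0,\qquad\gamma\ge1/C,\qquad uq\le1-\tfrac12\mathbf 1_{u<u_1}. \tag{3.9}$$
Indeed, for $z\ge-2R$ one has $q\le2C_1$ and $f\ge u^2(1-u)/2\ge P^2/C$. For $z\le-2R$ one has $\nu=\mu$, so that $1/C_1\le-q'/q\le C_1$ by Lemma 2.1(iii). The last bound follows from $q=h$ on $[u_1,1[$ and the choice of $u_1$.

Since $q$ is decreasing, we also have $q\ge h(U(L))\ge1/C_L$ for $z\le L$, whenever $L\ge0$. Finally, set
$$v\doteq\int_0^uq,\qquad M\doteq\int_0^1q\in[1/C,\,C_0],\qquad\Pi\doteq qP,\qquad\xi\doteq q\,\mathbf p=\Pi\,(\nabla z-e_1).$$
Taking $\Psi'=q$ in (3.2) we obtain
$$qu\alpha=-v_t+\nabla\cdot\xi+\nu\xi_1+\gamma|\xi|^2+\partial_1\Gamma(u). \tag{3.10}$$

### 3.2 Estimates on the multiplier

A *weight* is a positive, integrable, Lipschitz function $\varphi$ on $[0,\tau]\times\mathbb R^d$ with $|D\varphi|\le\mu\varphi/2$. We write $\langle\psi\rangle\doteq\int_0^\tau\!\int\varphi\psi\,dx\,dt$. For $\psi\ge0$, applying $\mathcal A$ or a translation of length at most $100R$ increases $\langle\psi\rangle$ by at most a factor $2$.

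All errors will be compared with the finite quantity
$$\mathbf Z\doteq\big\langle\eta|\xi|^2+(1-\eta)\mathcal P+\alpha\mathbf 1_{u<u_1}\big\rangle, \tag{3.11}$$
which vanishes on the traveling profile. Its local versions are
$$Z(t,x)\doteq\int_{B_\ell(x)}\eta|\xi|^2\,dx'+(1-\eta)\mathcal P+\mathcal C,\qquad Y\doteq k_R*Z.$$
They satisfy $\langle Z+Y+\mathcal AY\rangle\le C\mathbf Z$.

**Lemma 3.3.** *For large $R$, almost everywhere one has*
$$|\nabla'\chi|\le s\,\partial_1\chi+\frac Cs\,Z\qquad\text{for all }0<s\le1, \tag{3.12}$$
$$|\nabla'\omega|^2+(\partial_1\omega)_-^2\le\frac CR\,\omega(1-\omega)\,Y, \tag{3.13}$$
$$|\nabla'\eta|^2+(\partial_1\eta)_-^2\le\frac CR\,\eta(1-\eta)\,\mathcal AY,\qquad(\partial_1\eta)_-\le C\mathcal AY. \tag{3.14}$$

**Proof. 1.** The bound (3.12) is preserved by reflections in time, and is trivial outside $\mathcal T$. At points of $\mathcal T$ where $\eta\le1/2$, (3.6) gives $|D\chi|\le C\mathcal P+\mathcal C\le CZ$, which suffices.

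At the other points of $\mathcal T$, (3.5) gives $\eta\ge1/4$ on $B_\ell(x)$. Hence $\mathcal D\doteq\int_{B_\ell(x)}|\xi|^2\le4Z$. We have $\nabla w=W'Pe_1+W'\mathbf p$, and $|\mathbf p|\le C|\xi|$ where $u\le u_1$. On $I$ this gives $1+|\nabla w|\le C(W'P+|\xi|)$. By (3.7), therefore, $\partial_1m\ge1/C-C\sqrt{\mathcal D}$.

Next, use (3.2) with $\Psi=W$, noticing that $W'\varrho=0$, and move the divergence onto $K_\ell$. Altogether we find
$$\partial_1\chi\ge\frac1C-C\mathcal D,\qquad|\nabla'\chi|\le C(\sqrt{\mathcal D}+\mathcal D)+\mathcal C.$$
Young's inequality now yields (3.12).

**2.** Convolving with $k_R$ gives $|\nabla'n|\le s\,\partial_1n+CY/s$. The choice $s=1$ shows that $(\partial_1n)_-\le CY$. If $RY\le1$, the choice $s=\sqrt{RY}$ and (3.5) give $|\nabla'n|^2\le CY/R$. If $RY>1$, the same bound follows from (3.5) alone. Hence
$$|\nabla'n|^2+(\partial_1n)_-^2\le CY/R.$$
This proves (3.13) and the second part of (3.14). The first part follows from the Cauchy–Schwarz inequality, since $\mathcal A[\omega(1-\omega)]\le\eta(1-\eta)$. ∎

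The next lemma compares the nonlocal quantities with their values on the traveling profile. Quotients by $\eta$ are taken to be zero where $\eta=0$.

**Lemma 3.4.** *One has*
$$\big\langle\eta\,|\chi-\bar\chi(z)|^2\big\rangle\le C\,\mathbf Z, \tag{3.15}$$
$$\big\langle\eta\,|n-\bar n(z)|^2+\eta(1-\omega)(\chi+\mathbf 1_{z\ge0})\big\rangle\le C_R\,\mathbf Z, \tag{3.16}$$
$$\big\langle|\nu\eta e_1-\nabla\eta|^2/\eta\big\rangle\le\Big(\frac CR+C_R\,\mu\Big)\mathbf Z. \tag{3.17}$$

**Proof. 1.** Let $2L_0\le L\le10R$, fix a point $(t,x)$, and put $\mathcal D_L\doteq\min\{1,\int_{B_L(x)}|\xi|^2\}$. By Lemma 2.1, the derivative
$$\frac d{du}(\lambda z-\ln u)=\frac{\lambda u-P}{uP}$$
is bounded by $C_L$ for $z\le3L$. In this range $e^{\lambda z}$, $u$, $P$ and $\Pi$ are therefore comparable, and $u$ is a $C_L$-Lipschitz function of $e^{\lambda z}$.

For $|y|<L$ define
$$\sigma(y)\doteq\exp\big(\lambda\min\{z(t,x+y)-y_1,\,2L\}\big).$$
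Then $|\nabla\sigma|\le C_L|\xi|$ and $e^{\lambda(z\wedge L)}=\min\{e^{\lambda y_1}\sigma,e^{\lambda L}\}$. Write the mean value of $\sigma$ as $e^{\lambda s}$. Poincaré's inequality gives
$$\int_{|y|<L}\big|U\big(z(t,x+y)\wedge L\big)-U\big((s+y_1)\wedge L\big)\big|^2dy\le C_L\mathcal D_L. \tag{3.18}$$
Since $W(u)$ is constant for $z\ge0$, it follows that
$$|m(t,x+y)-\bar m(s+y_1)|^2\le C_L\mathcal D_L\qquad\text{for }|y|\le L-\ell. \tag{3.19}$$
The same bound holds for $\chi-\bar\chi$.

**2.** Let $\eta^*$ and $\eta_*$ be the supremum and infimum of $\eta(t,\cdot)$ on $B_L(x)$. By (3.5) and (3.14),
$$|\nabla\sqrt\eta|\le\mu\sqrt\eta+C\sqrt{\mathcal AY}.$$
Integrating along segments gives $\eta^*\le C\eta_*+C_L\sup_{B_L(x)}\mathcal AY$. The last supremum is at most $C\mathcal A\widehat Z$, where $\widehat Z$ is the average of $Z$ over space-time balls of radius $11R$. Since $\mathcal D_L\le1$, we conclude that
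$$\langle\eta^*\mathcal D_L\rangle\le C_L\mathbf Z, \tag{3.20}$$
with a constant that does not otherwise depend on $R$.

**3.** Take $L=2L_0$. Then $\bar\chi(z)$ is a $C$-Lipschitz function of $U(z\wedge L)$. So (3.18) and (3.19) give
$$\int_{B_1(x)}\eta\,|\chi-\bar\chi(z)|^2\le C\eta^*\mathcal D_L.$$
Integrating against $\varphi$ and using (3.20) proves (3.15).

**4.** From now on $L=10R$. Let $\mathcal N$ be the sum of $\mathcal D_L$ and the integral of $Z$ over the space-time ball of radius $L$ centered at $(t,x)$. Then $\langle\eta^*\mathcal N\rangle\le C_R\mathbf Z$.

By (3.12), $|\chi_t|\le C(\sqrt Z+Z)$. Hence, for $|y|\le2R$, freezing $\chi$ at time $t$ in the convolution that defines $n(t,x+y)$ causes an error of at most $C_R\sqrt{\mathcal N}$. Together with (3.19), this gives
$$|n(t,x+y)-\bar n(s+y_1)|^2\le C_R\,\mathcal N\qquad\text{for }|y|\le2R. \tag{3.21}$$

The first term in (3.16) is now estimated as in step 3. If $\omega<1$ and $z\ge0$, then $\bar n(z)-n\ge\frac13-\frac14$, so the term containing $\mathbf 1_{z\ge0}$ is bounded by a multiple of the first one.

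If $\chi(t,x)>0$ and $\mathcal N$ is smaller than a suitable $1/C_R$, then (3.19) forces $s>-L_0$. By (3.8) and (3.21), this implies $\omega(t,x)=1$. Hence $(1-\omega)\chi\le C_R\mathcal N$, completing the proof of (3.16).

**5.** By (3.14), only the first component in (3.17) remains to be estimated. We have $\bar\omega/\bar\eta=\Sigma(\bar n)$, where $\Sigma$ equals $0$ below $1/8$, equals $1$ above $1/4$, and equals $\mathfrak s/(\bar\eta\circ\zeta)$ in between. This function is $C_R$-Lipschitz. Since $\nu\eta-\partial_1\eta=\mu\big(\omega-\eta\Sigma(\bar n(z))\big)$ and $\mu(\omega-\eta)_+=(\partial_1\eta)_-$, where $\eta>0$ we have
$$|\nu\eta-\partial_1\eta|\le(\partial_1\eta)_-+\mu\eta\big(C_R|n-\bar n(z)|+\Theta\big),\qquad\Theta\doteq\Big|\frac\omega{\max\{\eta,\omega\}}-\Sigma(n)\Big|.$$
The function $\Theta$ vanishes unless $1/8<n<1/4$. In that case $\bar\eta(\zeta(n))\ge\max\{1/2,\omega\}$, and so $\Theta\le2|\eta-\bar\eta(\zeta(n))|$.

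Suppose that, in addition, $\mathcal N$ is smaller than a suitable $1/C_R$. By (3.8) and (3.21), we then have $|s-\zeta(n)|\le C_R\sqrt{\mathcal N}$ and $s>-2R$. Consequently $\bar\eta(s+2R)=1$, and $\omega=1$ at the point $X^+\doteq(t,x+2Re_1)$. Compare the identity
$$\eta(t,x)=\int_0^{2R}\mu e^{-\mu r}\omega(t,x+re_1)\,dr+e^{-2\mu R}\eta(X^+)$$
with the corresponding one for $\bar\eta(s)$. This gives
$$|\eta-\bar\eta(s)|\le C_R\sqrt{\mathcal N}+1-\eta(X^+),\qquad 1-\eta(X^+)=\mu^{-1}(\partial_1\eta)_-(X^+).$$
Since $\Theta\le1$, in all cases we obtain
$$\Theta^2\le C_R\mathcal N+C\mu^{-1}(\partial_1\eta)_-(X^+).$$
By (3.14), $\langle\mu^2\eta\Theta^2\rangle\le C_R\,\mu\mathbf Z$. Together with (3.14) and (3.16), this proves (3.17). ∎

## 4. The exact lower bound for advancing fronts

Two more auxiliary functions are needed. Regarding $v$ as a function of $z$, set $j(z)\doteq v-M\bar\chi(z)$. Then $|j|\le C\Pi$. This is clear for $z\le L_0$, while for $z\ge L_0$ one has $|j|=M-v\le q(u)(1-u)$. Define $G$ and $H$ by
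$$G'+\mu\,G\,\mathbf 1_{z<0}=j,\quad G(-\infty)=0,\qquad H(n)\doteq\int_0^nG(\zeta(s))\,\mathfrak s'(s)\,ds.$$
Since $dv/dz=\Pi$, we have $|G|\le Cv\le C$, and hence $|G'|\le C\Pi$. Finally, put
$$V_0\doteq\eta v+M(1-\eta)\chi-\mu H(n),\qquad V_1\doteq\eta\,\Gamma(u)+cM(1-\eta)\chi.$$

**Proposition 4.1.** *Let $R$ be large enough and then $a$ small enough, depending only on $\delta$ and $d$. For every regular solution of (3.1) and every weight $\varphi$,*
$$\iint\varphi\alpha\ \ge\ \iint(\varphi_tV_0-\partial_1\varphi\,V_1)-C_R\iint\frac{|D\varphi|^2}\varphi-C\int\big(\varphi(0,x)+\varphi(\tau,x)\big)dx. \tag{4.1}$$

**Proof. 1.** Multiply (3.10) by $\eta$, multiply the identity $\mathcal C=\mathcal P-\chi_t+c\,\partial_1\chi$ by $M(1-\eta)$, and add. When the time derivatives are put in divergence form, the term $(v-M\chi)\eta_t$ appears. This is of first order in the deviation from the profile, and must be rewritten.

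Since $\partial_1z=1+\xi_1/\Pi$, we have
$$v-M\chi=\partial_1[G(z)]+\mu G-\mu G\,\mathbf 1_{z\ge0}+r,\qquad r\doteq M(\bar\chi(z)-\chi)-G'\xi_1/\Pi.$$
Moreover, by (3.5),
$$\big(\partial_1[G(z)]+\mu G\big)\eta_t=\partial_1(G\eta_t)+\mu G\,\omega_t.$$
We thus reach the identity
$$\eta\,qu\alpha+M(1-\eta)\mathcal C=\gamma\eta|\xi|^2+M(1-\eta)\mathcal P-\partial_tV_0+\partial_1V_1+\nabla\cdot(\eta\xi+G\eta_te_1)+\sum_{i=1}^5\mathcal R_i, \tag{4.2}$$
where
$$\mathcal R_1=(\nu\eta e_1-\nabla\eta)\cdot\xi,\qquad\mathcal R_2=r\,\eta_t,\qquad\mathcal R_3=-\mu G\,\mathbf 1_{z\ge0}\,\eta_t,$$
$$\mathcal R_4=\mu\big(G(z)-G(\zeta(n))\big)\omega_t,\qquad\mathcal R_5=-(\Gamma(u)-cM\chi)\,\partial_1\eta.$$

**2.** We claim that
$$\sum_{i=1}^5\langle\mathcal R_i\rangle\ge-\Big(\frac C{\sqrt R}+C_R\sqrt\mu\Big)\mathbf Z. \tag{4.3}$$
For $\mathcal R_1$, use (3.17) and the Cauchy–Schwarz inequality. For $\mathcal R_2$, use $\langle\eta r^2\rangle\le C\mathbf Z$, which follows from (3.15), and $\langle\eta_t^2/\eta\rangle\le C\mathbf Z/R$, which follows from (3.14).

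For the next two terms we use $\mu(\omega-\eta)\le(\partial_1\eta)_-$. By (3.14),
$$|\mathcal R_3|\le\frac{\mathcal AY}R+C\mu^2\eta(1-\eta)\mathbf 1_{z\ge0}\le\frac{\mathcal AY}R+C\mu^2\eta(1-\omega)\mathbf 1_{z\ge0}+C\mu(\partial_1\eta)_-.$$
The term $\mathcal R_4$ vanishes unless $1/8<n<1/4$. There, (3.8) gives $|G(z)-G(\zeta(n))|\le C_R|n-\bar n(z)|$. By (3.13),
$$|\mathcal R_4|\le\frac YR+C_R\,\mu^2\omega|n-\bar n(z)|^2\le\frac YR+C_R\,\mu^2\eta|n-\bar n(z)|^2+C_R\,\mu(\partial_1\eta)_-.$$
Finally, since $c<0$, we have $0\le\Gamma-cM\chi\le C(\mathbf 1_{z\ge0}+\chi)$. Also $\partial_1\eta\le\mu\eta(1-\omega)$. Hence
$$\mathcal R_5\ge-C\mu\,\eta(1-\omega)(\mathbf 1_{z\ge0}+\chi).$$
The claim now follows from (3.14) and (3.16).

**3.** Replace $\gamma$ by $1/C$ in (4.2) and integrate against $\varphi$. By (3.9), (3.6) and $M\le C_0$, the left hand side contributes at most
$$\langle\alpha\rangle-\tfrac14\langle\alpha\mathbf 1_{u<u_1}\rangle.$$
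By Young's inequality and (3.14), the term $\nabla\cdot(\eta\xi+G\eta_te_1)$ contributes at least
$$-\frac CR\,\mathbf Z-C_R\iint\frac{|D\varphi|^2}\varphi.$$
We obtain (4.1), with the additional term
$$\Big(\frac1C-\frac C{\sqrt R}-C_R\sqrt\mu\Big)\mathbf Z$$
on the right. This term is nonnegative if $R$ is large and $\mu\le a/\delta$ is then taken small. ∎

To pass to the limit, we work under the following hypothesis.

**(H)** *The pairs $(u^\varepsilon,\alpha^\varepsilon)$ are admissible for (1.1), along a sequence $\varepsilon\to0$. On $]0,T[\times\mathbb R^d$, one has $u^\varepsilon\to\mathbf 1_\Omega$ in $\mathbf L^1_{loc}$ for some measurable set $\Omega$. The controls $\alpha^\varepsilon$ are bounded in $\mathbf L^1$ and converge weakly-$*$ to a measure $\alpha^0$.*

**Theorem 4.1.** *Assume (A1) and (H), and let $0<\delta<1/2$. Let $a$ be small enough, depending only on $\delta$ and $d$. Then for every $c\in[c^*,-\delta]$ there is a number $M'$ such that, for every unit vector $\mathbf e$,*
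$$\alpha^0\ \ge\ \Gamma(1)\,\partial_{\mathbf e}\mathbf 1_\Omega-M'\,(\partial_t+c\,\partial_{\mathbf e})\mathbf 1_\Omega \tag{4.4}$$
*in the sense of distributions. Here $\Gamma(1)\ge E(c)$ is the number in (2.3).*

**Proof.** We may assume that $\mathbf e=e_1$ and $u^\varepsilon\not\equiv0$. We work in the frame moving with speed $c$. Restrict $u^\varepsilon$ to $t\ge\varepsilon$ and stretch space and time by $1/\varepsilon$. By parabolic regularity and the strong maximum principle, this gives a regular solution of (3.1).

Let $\psi\ge0$ be a smooth test function with compact support, and put $\varphi\doteq\psi+\varepsilon e^{-|x|}$. Since $|D\psi|^2\le C_\psi\psi$, we have
$$|D\varphi|\le C_\psi\,\varepsilon^{-1/2}\varphi,\qquad |D\varphi|^2/\varphi\le C_\psi e^{-|x|}.$$
In the stretched variables, $\varphi$ is therefore a weight for small $\varepsilon$. Multiplying (4.1) by $\varepsilon^d$ and undoing the stretching gives
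$$\iint\psi\,\alpha^\varepsilon\ge\iint(\psi_tV_0-\partial_1\psi\,V_1)-O(\varepsilon).$$

In these variables the kernels in (3.4) shrink to a point, while $W$, $g$ and $\mathfrak s$ fix the values $0$ and $1$. Hence $\chi$, $n$ and $\eta$ converge to $\mathbf 1_\Omega$ in $\mathbf L^1_{loc}$. It follows that $V_1\to\Gamma(1)\mathbf 1_\Omega$ and $V_0\to M'\mathbf 1_\Omega$, with $M'=M-\mu H(1)$. Returning to the fixed frame yields (4.4). ∎

## 5. An approximate lower bound at all speeds

If a small loss is accepted, a single spatial average is enough. Apart from $K_\ell$, the notation of Section 3 is not used here.

**Proposition 5.1.** *Assume (A1) and (H). There is an absolute constant $C_2$ with the following property. For every $0<\sigma<1/8$ there is $b_0=b_0(\sigma,d)>0$ such that, whenever $a\le b\le b_0$ and $|\mathbf e|=1$,*
$$\alpha^0\ \ge\ A_b\,\partial_{\mathbf e}\mathbf 1_\Omega-(1-\sigma)M_b\,\partial_t\mathbf 1_\Omega. \tag{5.1}$$
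*The constants do not depend on $\mathbf e$, and satisfy $A_b\ge(1-C_2\sigma)E_0$ and $\ln(1/b)\le M_b\le1+\ln(1/b)$.*

**Proof. 1.** Consider a solution of (1.1) with $\varepsilon=1$. Define
$$h\doteq\min\{h_0,1/b\},\qquad M_b\doteq\int_0^1h,\qquad w\doteq\frac1{M_b}\int_0^uh.$$
Then $M_bw=1+\ln(u/b)$ for $b\le u\le u_\circ$, and $M_b$ satisfies the stated bounds. Since $f\ge(1-\sigma)f_0$ for $u\ge b/\sigma$, we have
$$M_b(w_t-\Delta w)\ge\mathcal S-b\,\mathbf 1_{u<b}-\alpha,\qquad\mathcal S\doteq(1-\sigma)\,h_0f_0\Big(1+\frac{|\nabla u|^2}{Q^2}\Big)\mathbf 1_{u>b/\sigma}.$$
Moreover $\mathcal S\ge|\nabla\Lambda(u)|$, where
$$\Lambda(u)\doteq(1-\sigma)\int_0^u\frac{2h_0f_0}Q\,\mathbf 1_{s>b/\sigma}\,ds\ \le\ C\sqrt u.$$
By (2.4), $\Lambda(1)\ge(1-2\sigma)E_0$ for small $b$.

We also have $\Lambda(u)\le C_3w$ for an absolute constant $C_3$. Indeed, $\Lambda=0$ for $u\le b$. For $b\le u\le\sqrt b$ one has $\Lambda\le Cb^{1/4}$ and $w\ge1/M_b$. For $u\ge\sqrt b$ one has $w\ge1/2$.

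**2.** Let $\ell\doteq b^{-1/2}$ and $m\doteq K_\ell*w$. Where $\sigma/2\le w\le1/2$, we have $b^{1-\sigma/2}/e\le u\le\sqrt b$. For small $b$, on this set
$$\mathcal S\ge\tfrac12\big(u+|\nabla w|^2\big)\ge C^{-1}b^{1-\sigma/4}(1+\ell|\nabla w|).$$
Where $m>\sigma$, one has $K_\ell*\mathbf 1_{w\ge\sigma/2}\ge\sigma/2$. Lemma 3.1 then gives
$$K_\ell*\mathcal S\ge C^{-1}\sigma\,b^{1-\sigma/4}\,K_\ell*\mathbf 1_{w\le1/2}.$$
If also $m<2\sigma$, the last factor is at least $1/2$. Since $|\Delta m|+|\nabla m|^2\le Cb$, for small $b$ we obtain
$$b\,K_\ell*\mathbf 1_{u<b}\le\sigma K_\ell*\mathcal S\qquad\text{where }m>\sigma,$$
$$M_b\Big(|\Delta m|+\frac{|\nabla m|^2}\sigma\Big)\le\sigma K_\ell*\mathcal S\qquad\text{where }\sigma<m<2\sigma.$$

**3.** Define $\Phi$ by $\Phi(0)=0$ and $\Phi'(m)=\min\{1,(m/\sigma-1)_+\}$. The previous steps give
$$\begin{aligned}M_b\big[\partial_t(m-\sigma)_+-\Delta\Phi(m)\big]+K_\ell*\alpha&\ \ge\ (1-2\sigma)\,\mathbf 1_{m>\sigma}\,K_\ell*\mathcal S\\&\ \ge\ (1-2\sigma)\,\partial_{\mathbf e}\big(K_\ell*\Lambda(u)-C_3\sigma\big)_+.\end{aligned}$$
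Apply this to the stretched solutions $u^\varepsilon$ and let $\varepsilon\to0$. The Laplacian term carries an extra factor $\varepsilon$ and disappears. We obtain (5.1), with $A_b=(1-2\sigma)(\Lambda(1)-C_3\sigma)_+$. ∎

## 6. The sharp interface limit

Let $\Omega\subset\,]0,T[\times\mathbb R^d$ have locally finite perimeter, with inner unit normal $(\mathbf n_t,\mathbf n_x)$ on its reduced boundary [1]. Where $\mathbf n_x\ne0$, the inward speed is $\beta\doteq-\mathbf n_t/|\mathbf n_x|$. For a $\mathcal C^1$ motion, the measure $|\nabla\mathbf 1_\Omega|$ is surface measure on $\partial\Omega(t)$ times $dt$. Define
$$E_\delta(c)\doteq\begin{cases}E(c)&\text{if }c\le-\delta,\\(1-\delta)E(c)&\text{if }c>-\delta.\end{cases}$$

**Theorem 6.1.** *For every $d\ge1$ and $0<\delta<1/2$ there is $a_0>0$ with the following property. If (A1) and (H) hold with $a\le a_0$, then $\Omega$ has locally finite perimeter, and*
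$$\alpha^0\ \ge\ E_\delta(\beta)\,|\nabla\mathbf 1_\Omega|. \tag{6.1}$$

**Proof. 1.** Fix $\sigma$ with $(1+C_2)\sigma\le\delta/4$, and let $b_0$ be given by Proposition 5.1. Put
$$\delta'\doteq\min\Big\{\delta,\ \frac{\delta E_0}{4M_{b_0}}\Big\}.$$
Choose $a_0\le b_0$ so small that $\sqrt{a_0}\le\delta E_0/2$ and Theorem 4.1 applies with $\delta'$ in place of $\delta$.

By (5.1), the two distributions $\alpha^0+(1-\sigma)M_b\partial_t\mathbf 1_\Omega\pm A_b\partial_{\mathbf e}\mathbf 1_\Omega$ are nonnegative, hence Radon measures. Taking their sum and difference shows that $\mathbf 1_\Omega\in BV_{loc}$.

**2.** Let $X$ be a point of the reduced boundary with $\mathbf n_x\neq0$ and $\beta\ge c^*$. Using space-time balls, set
$$\theta\doteq\frac1{|\mathbf n_x|}\,\liminf_{r\to0}\frac{\alpha^0(B_r(X))}{|D\mathbf 1_\Omega|(B_r(X))}.$$
By the Besicovitch differentiation theorem, it suffices to show that $\theta\ge E_\delta(\beta)$. Take $\mathbf e=\mathbf n_x/|\mathbf n_x|$, evaluate (4.4) or (5.1) on $B_r(X)$, and let $r\to0$.

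- If $\beta\le-\delta'$, then (4.4) with $c=\beta(X)$ gives $\theta\ge E(\beta)$.
- If $-\delta'<\beta<0$, then (5.1) with $b=b_0$ gives $\theta\ge(1-\delta/2)E_0$.
- If $\beta\ge0$, then (5.1) with $b=a$ gives $\theta\ge(1-\delta/4)\big(E_0+\beta\ln(1/a)\big)$.

In the last two cases, Lemma 2.2 yields $\theta\ge(1-\delta)E(\beta)$. ∎

By a *regular motion* we mean a family $\Omega(t)=\{x\,;\ \rho(t,x)>0\}$, where $\rho\in\mathcal C^1([0,T]\times\mathbb R^d)$ equals $-1$ for large $|x|$. On the set $\{\rho=0\}$ we require $\nabla\rho\ne0$ and $\beta=-\rho_t/|\nabla\rho|\ge c^*$. A family of admissible pairs *approximates* this motion if
$$\lim_{\varepsilon\to0}\ \sup_{t\in[0,T]}\big\|u^\varepsilon(t,\cdot)-\mathbf 1_{\Omega(t)}\big\|_{\mathbf L^1}=0.$$
Let $J_\delta$ be the cost (1.4) with $E$ replaced by $E_\delta$.

**Theorem 6.2.** *Assume (A1) and (A2), with $0<\delta<1/2$ and $a\le a_0(\delta,d)$. Let $\Omega$ be a regular motion.*

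*(i) Every approximating family satisfies $\liminf_{\varepsilon\to0}\mathcal J(u^\varepsilon,\alpha^\varepsilon)\ge J_\delta(\Omega)$.*

*(ii) Some approximating family satisfies $\limsup_{\varepsilon\to0}\mathcal J(u^\varepsilon,\alpha^\varepsilon)\le J(\Omega)$.*

*In particular, if $c^*\le\beta\le-\delta$ along the whole boundary, then*
$$J(\Omega)=\min\Big\{\liminf_{\varepsilon\to0}\mathcal J(u^\varepsilon,\alpha^\varepsilon)\ ;\ (u^\varepsilon,\alpha^\varepsilon)\text{ approximates }\Omega\Big\}.$$

Part (ii) uses the barrier method of [5, Theorem 7.1] and holds for every $a<1/2$. We include a proof because the structural assumption (A4) of [5] fails for small $a$, as observed in [2].

**Proof. 1.** To prove (i), pass to a sequence along which the costs converge to their lower limit, assumed finite. Since $\phi$ grows at least linearly, a subsequence satisfies (H). By (6.1), for every open interval $I\subset\,]0,T[$,
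$$\liminf_{\varepsilon\to0}\int_I\!\int\alpha^\varepsilon\,dx\,dt\ge\int_I\int_{\partial\Omega(t)}E_\delta(\beta)\,d\mathcal H^{d-1}dt.$$
Apply Jensen's inequality on each interval of a partition of $[0,T]$, and then refine the partition. Since the last two terms in (1.2) converge, this proves (i).

**2.** To prove (ii), fix $0<\sigma<a/2$. Consider smooth functions $V:\mathbb R\to\,]0,1]$ that equal $1$ on $[0,\infty[$ and equal a constant at most $\sigma$ near $-\infty$. Set
$$E_V(c)\doteq\int_{\mathbb R}\frac{[V''+cV'+f(V)]_+}V\,dy.$$
We claim that $\inf_VE_V(c)\le E(c)$ for $c\ge c^*$.

Let $U$ and $\mathfrak m$ be as in (1.3). For small $\theta>0$ take $V=\min\{1,\theta+\psi U\}$, where the cutoff $\psi$ rises from $0$ to $1$ on a unit interval far to the left. There $U$ and $U'$ are so small that $f(\theta)<0$ absorbs the cutoff errors. Where $\psi=1$ and $V<1$, the difference $f(U+\theta)-f(U)$ is $O(\theta)$, and it is negative if $U$ is near $0$ or $1$. The truncation at $1$ produces a concave kink.

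Thus $V''+cV'+f(V)\le\psi\,\mathfrak m+O(\theta)\mathbf 1_{I_0}$, where $I_0$ is a fixed bounded interval on which $U$ is bounded away from zero. Since $\psi/V\le1/U$, a mollification and a translation prove the claim.

By separability, there is a sequence $V_1,V_2,\dots$ of such functions for which the continuous functions $\min_{i\le N}E_{V_i}$ decrease to a limit at most $E$. Let $J^N$ be the cost (1.4) computed with this minimum, and fix $N$ with $J^N(\Omega)\le J(\Omega)+\sigma$.

Replace $\rho$ by a mollification of $\rho((1-s)t,x)$, with $s>0$ small. This changes $J^N$ and the measure of each symmetric difference by at most $\sigma$. Because $c^*<0$, we may therefore assume that the motion is smooth and that $\beta>c^*$.

**3.** Let $r(t,x)$ be the signed distance from $\partial\Omega(t)$, positive inside and smoothly truncated away from the boundary. Let $\vartheta_1,\dots,\vartheta_N$ be a smooth partition of unity in $(t,x)$, constant for large $|x|$. Define
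$$u^+\doteq\sum_i\vartheta_i\,V_i(r/\varepsilon),\qquad\alpha^\varepsilon\doteq\frac{[\varepsilon\Delta u^++\varepsilon^{-1}f(u^+)-u^+_t]_+}{u^+}.$$
For small $\varepsilon$, this control is supported in a layer of width $O(\varepsilon)$ outside $\Omega(t)$. Uniformly in $t$,
$$\int\alpha^\varepsilon\,dx\ \to\ \int_{\partial\Omega(t)}E_{\sum_i\vartheta_iV_i}(\beta)\,d\mathcal H^{d-1}.$$
The integrand is bounded independently of the partition. Choose $\vartheta_i$ close in measure, on the boundary, to the indicator of the set where $i$ is the first index minimizing $E_{V_i}(\beta)$. The limit of the control cost then exceeds the first term of $J^N$ by at most $\sigma$.

**4.** Let $U_0'=P_0(U_0)$ with $U_0(0)=\theta\le\sigma$, and put $u^-\doteq(U_0(r/\varepsilon)-\theta)_+$. Let $s_0>0$ be the minimum of $\beta-c^*$. Inside $\Omega(t)$, where $\alpha^\varepsilon=0$, we have uniformly
$$\varepsilon^2\Delta u^-+f(u^-)-\varepsilon u^-_t\ \ge\ s_0P_0(U_0)+f(U_0-\theta)-f(U_0)-o(1).$$
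Since $f'<0$ near $0$ and $1$, the right hand side is positive if $\theta$ and then $\varepsilon$ are small. So $u^-$ is a lower solution.

The solution $u^\varepsilon$ with control $\alpha^\varepsilon$ and initial value $\mathbf 1_{\Omega(0)}$ thus lies between $u^-$ and $u^+$. Outside a ball of large radius $r_0$, it also lies below the upper solution $\sigma e^{r_0-|x|}$. Hence
$$\limsup_{\varepsilon\to0}\ \sup_t\|u^\varepsilon-\mathbf 1_{\Omega(t)}\|_{\mathbf L^1}=O(\sigma),\qquad\limsup_{\varepsilon\to0}\mathcal J(u^\varepsilon,\alpha^\varepsilon)\le J(\Omega)+O(\sigma).$$
A diagonal argument as $\sigma\to0$ proves (ii). ∎

Our last result shows that the exact bound does not extend to $\beta=0$. The obstruction is the lack of convexity of $E$ found in [2, 3], where it is also detected through the slope of $E$ at infinity. We check that it affects the speed zero for every small $a$.

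**Proposition 6.1.** *Assume (A1) with $a$ small enough, and let $\Omega(t)$ be the unit ball $B_1$ for all $t$. Then some approximating family satisfies*
$$\limsup_{\varepsilon\to0}\int_0^T\!\!\int\alpha^\varepsilon\,dx\,dt\ <\ T\,E(0)\,\mathcal H^{d-1}(\partial B_1).$$

**Proof. 1.** For $c=0$ one has $(P^\flat)^2=-2\int_0^uf$ and $(P^\sharp)^2=2\int_u^1f$. The functions $uf+2\int_0^uf$ and $uf-2\int_u^1f$ are negative at $a$ and nonnegative at $1$. Both have derivative $uN(u)$, with $N$ as in (2.2), and this changes sign once on $[a,1]$, from positive to negative.

Hence $P^\flat$ and $P^\sharp$ each cross $P^*$ exactly once in $]a,1[$, transversally, at points $u^-<u^+$. Moreover $S>0$ on $[u^-,u^+]$. For $c$ near $0$, the path made of arcs of $P^\flat$, $P^*$ and $P^\sharp$ is therefore admissible, with cost
$$\widetilde E(c)=\int_{u^-(c)}^{u^+(c)}\frac{S+c}u\,du\ \ge\ E(c).$$
By the Stokes argument of [5, Section 3.2] (see also [4, Theorem 2.2]), such a path is optimal whenever the two manifolds have no further intersections with $P^*$ in $]a,1[$. Thus $\widetilde E(0)=E(0)$.

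**2.** Differentiating the equations for $u^\pm(c)$ at $c=0$ gives
$$\widetilde E'(0)=\ln\frac{u^+}{u^-}+\frac{\partial_cP^\sharp(u^+)}{u^+}-\frac{\partial_cP^\flat(u^-)}{u^-},\qquad\partial_cP^\sharp\ge0,\qquad\partial_cP^\flat=-\frac1{P^\flat}\int_0^uP^\flat.$$
As $a\to0$, one has $u^+\to u_\circ>3/5$, $u^-/a\to6/5$, and $a^{-3/2}P^\flat(as)\to s\sqrt{1-2s/3}$. Consequently
$$\liminf_{a\to0}\big[\widetilde E'(0)-\ln(1/a)\big]\ \ge\ \ln\frac12+\frac{\int_0^{6/5}s\sqrt{1-2s/3}\,ds}{(6/5)^2/\sqrt5}\ =\ -\ln2+\frac{5\sqrt5}{12}-\frac{11}{60}\ >\ 0.$$
So for small $a$ there is $c_1\in\,]c^*,0[$ with $E(c_1)+|c_1|\ln(1/a)<E(0)$.

**3.** Alternate the speed $c_1$ with a large positive speed, in proportions that give mean speed zero. By Lemma 2.2, the mean effort is less than $E(0)$. After smoothing, we obtain a $1$-periodic function $b(t)\ge c_1$ with
$$\int_0^1b\,dt=0,\qquad\int_0^1E(b)\,dt<E(0).$$
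Apply Theorem 6.2(ii), with $\phi(s)=s$ and $\kappa_1=\kappa_2=0$, to the balls of radius $1-k^{-1}\int_0^{kt}b$. A diagonal argument as $k\to\infty$ gives the required family. ∎

**Remark 6.1.** The proof gives no practical value for $a_0(\delta,d)$. For a fixed positive speed and small $a$, it remains open whether the factor $1-\delta$ in (6.1) can be removed.

## References

[1] L. Ambrosio, N. Fusco and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, 2000.

[2] S. Bianchini and C. Trifone, Traveling profiles and control cost for a PDE describing the evolution of invasive species, arXiv:2606.23979 (2026).

[3] S. Bianchini and C. Trifone, Some counterexamples concerning a model of eradication of invasive species, arXiv:2610.11604 (2026).

[4] A. Bressan, Results and open questions on the boundary control of moving sets, arXiv:2502.06050 (2025).

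[5] A. Bressan, M. T. Chiri and N. Salehi, On the optimal control of propagation fronts, *Math. Models Methods Appl. Sci.* **32** (2022); arXiv:2108.09321.

[6] A. Bressan, M. T. Chiri and N. Salehi, Optimal control of moving sets, *J. Differential Equations* **361** (2023).

[7] A. Bressan and M. Zhang, Controlled traveling profiles for models of invasive biological species, arXiv:2302.09728 (2023).

[8] P. C. Fife, *Mathematical Aspects of Reacting and Diffusing Systems*, Lecture Notes in Biomathematics 28, Springer, 1979.

[9] S. Kaplan, On the growth of solutions of quasi-linear parabolic equations, *Comm. Pure Appl. Math.* **16** (1963), 305–330.

[10] L. Modica, The gradient theory of phase transitions and the minimal interface criterion, *Arch. Rational Mech. Anal.* **98** (1987), 123–142.
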